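# A Short Proof of Local Orbital Stability for Mexican Sombrero Energy Shaping and Pumping-and-Damping Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Ortega, Wu and Zhang proposed two passivity-based designs that turn a regular Jordan curve in two state coordinates, with the other coordinates held constant, into an asymptotically stable periodic orbit. We give a short proof of both local stability results under their matching, damping, detectability and interconnection hypotheses. Along the way, attractivity is reduced to finding one point of a limit set on the curve. For the pumping-and-damping design, any point that maximizes the sum of the two oscillating coordinates will do. This replaces the case analysis of the original proof and makes its convexity hypothesis unnecessary. When convexity is used instead to produce the curve, we determine exactly when it does so, which corrects one inequality in the original statement.

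*Key words:* passivity-based control, orbital stability, invariance principle, energy pumping-and-damping.

## 1 Introduction

Motors, power converters and walking machines operate on periodic motions, and their controllers should stabilize a closed curve rather than a point. Yi, Ortega, Wu and Zhang [10] adapted interconnection and damping assignment passivity-based control (IDA-PBC) [7] to this task in two ways. In Mexican sombrero energy assignment (MSEA), the closed-loop energy is smallest on the curve. In energy pumping-and-damping (EPD), the curve is an energy level across which the damping changes sign. Their main results, Propositions 1 and 2 of [10], assert that both designs give asymptotic orbital stability.

Lyapunov methods for such problems are well established. Squared energy errors appear in the swinging control of Fradkov [5], and the stabilization of compact sets in passive systems is reduced to a detectability property in [4,9]. The work closest to ours, apart from [10], is its companion paper [11], from which we take the Lyapunov function for EPD. The general result of [11], however, assumes the detectability property.

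Establishing detectability is the difficulty in the EPD theorem. The planar damping matrix may have rank one, so dissipation can vanish at points off the curve. The proof in [10], the only one we know at this generality, applies the invariance principle twice and then distinguishes three cases. It continues with an instability argument and a theorem of Byrnes [3] on the topology of Lyapunov functions. Among recent works, [8, Proposition 1] treats a quadratic level function with a positive definite damping gain, where the difficulty does not arise, and [2] quotes the theorem of [10] with its original hypotheses.

The purpose of this note is to replace that analysis by one observation. On a compact invariant set the function $x_1+x_2$ has a maximum. At that point, an undamped motion has a planar energy gradient parallel to $(1,1)$, and no nonzero diagonal matrix annihilates this vector. Both theorems then follow from a single standard Lyapunov lemma. For MSEA this only condenses the reasoning of [10]; the new argument is the one for EPD.

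Sections 2 and 3 fix the setting. Section 4 contains the proofs, Section 5 applies them to the pendulum, and Section 6 concludes.

*Notation.* We write $\|x\|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$, and $B_\varepsilon(\mathcal A):=\{x:\|x\|_{\mathcal A}\le\varepsilon\}$. Gradients are columns, and
$$S:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
A set is *invariant* if the solution through each of its points exists and stays in it for all $t\in\mathbb R$. An *isolated minimum* is a strict local minimum, possibly degenerate. Mappings are smooth, except for the entries $\mathcal J_{(1,2)}=-\mathcal J_{(2,1)}$ in H2 below. The labels H1–H5 and the result numbers of [10] refer to its arXiv version.

## 2 Background on IDA-PBC

Let the plant be $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$ and $g$ of full column rank. IDA-PBC prescribes the closed loop
$$\dot x=f_{\rm cl}(x):=[\mathcal J(x)-\mathcal R(x)]\nabla H(x),\qquad \mathcal J=-\mathcal J^\top,\quad \mathcal R=\mathcal R^\top. \tag{1}$$
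Let $g^\perp$ be a full-rank left annihilator of $g$. If the matching equation
$$g^\perp(f_{\rm cl}-f)=0 \tag{2}$$
holds, the feedback $u=(g^\top g)^{-1}g^\top(f_{\rm cl}-f)$ produces (1). As in [10], we assume (2) and apply this feedback throughout, so only (1) has to be studied.

## 3 Problem Formulation

Write $x=\operatorname{col}(x_p,x_\ell)$, with $x_p=\operatorname{col}(x_1,x_2)$ in an open set $D\subset\mathbb R^2$ and $x_\ell\in\mathbb R^{n-2}$. The blocks of $\mathcal J$ and $\mathcal R$ are indexed accordingly. The target is
$$\mathcal A:=\mathcal C\times\{x_\ell^*\},\qquad \mathcal C:=\{x_p\in D:\Phi(x_p)=0\}, \tag{3}$$
where $\mathcal C$ is a Jordan curve on which $\nabla\Phi\ne0$. The formulation of [10] is the case $D=\mathbb R^2$. A smaller $D$ allows us to select one component of a level set.

We call $\mathcal A$ an *asymptotically stable periodic orbit* if it is the image of a nonconstant periodic solution of (1), is Lyapunov stable, and attracts all solutions starting in some neighborhood of it.

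## 4 Main Results

### 4.1 A one-point criterion

The following lemma is the classical Barbashin–Krasovskii–LaSalle argument, stated so that only one point of a limit set has to be located. We use the basic fact that a solution confined to a compact subset of the state space for $t\ge0$ has a nonempty, compact, invariant $\omega$-limit set, which it approaches [6, Lemma 4.1].

**Lemma 1.** Suppose that $V=0$ on $\mathcal A$, that $V>0$ on $B_\varepsilon(\mathcal A)\setminus\mathcal A$, and that $\dot V\le0$ on $B_\varepsilon(\mathcal A)$. Suppose also that

- **(a)** $f_{\rm cl}$ has no zero on $\mathcal A$;
- **(b)** every nonempty compact invariant set $\Omega\subset B_\varepsilon(\mathcal A)$ on which $\dot V=0$ contains a point of $\mathcal A$.

Then $\mathcal A$ is an asymptotically stable periodic orbit.

**Proof.** For $0<\delta\le\varepsilon$, let $m_\delta>0$ be the minimum of $V$ on $\{\|x\|_{\mathcal A}=\delta\}$. Since $V$ does not increase, no solution leaves the neighborhood $U_\delta:=\{\|x\|_{\mathcal A}<\delta,\ V<m_\delta\}$ of $\mathcal A$. Hence $\mathcal A$ is stable and forward invariant.

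Along a solution starting in $U_\varepsilon$, the function $V$ converges. It is therefore constant on the limit set $\Omega$, and $\dot V=0$ there by invariance. By (b) the constant is zero, so $\Omega\subset\mathcal A$. This is attractivity.

Finally, $\mathcal A$ is a smooth closed curve of finite length, and by (a) the speed on it has a positive lower bound. A solution on $\mathcal A$ cannot reverse direction, so it completes a lap in finite time and is periodic. ∎

### 4.2 Mexican sombrero energy assignment

**Assumption 1.** $\mathcal R\ge0$ and $H(x)=H_0(\Phi(x_p),x_\ell)$, where $H_0(x_0,x_\ell)$ has an isolated minimum at $(0,x_\ell^*)$.

**Proposition 1** ([10, Proposition 1]). Let Assumption 1 and the following conditions hold.

- **H1.** For some $\varepsilon>0$, the largest invariant subset of $\{\nabla^\top H\,\mathcal R\,\nabla H=0\}\cap B_\varepsilon(\mathcal A)$ is $\mathcal A$.
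- **H2.** $\mathcal J_{(1,2)}(x)=c(x)/\nabla_{x_0}H_0(\Phi(x_p),x_\ell)$, where $c$ has no zero on $\mathcal A$.

Then the set $\mathcal A$ in (3) is an asymptotically stable periodic orbit of (1).

Where the denominator in H2 vanishes, the product $\mathcal J_{(1,2)}\nabla_{x_0}H_0$ occurring in (1) is read as $c$, as it is in [10].

**Proof.** The function $V:=H-H_0(0,x_\ell^*)$ is zero on $\mathcal A$ and positive at all other nearby points. Let $\bar{\mathcal J}$ be $\mathcal J$ with the block $\mathcal J_{pp}$ set to zero. Since $\nabla_{x_p}H=(\nabla_{x_0}H_0)\nabla\Phi$, H2 gives
$$f_{\rm cl}=\operatorname{col}(cS\nabla\Phi,\,0)+(\bar{\mathcal J}-\mathcal R)\nabla H,\qquad \dot V=-\nabla^\top H\,\mathcal R\,\nabla H\le0.$$
On $\mathcal A$ we have $\nabla H=0$, so $|f_{\rm cl}|=|c|\,|\nabla\Phi|>0$. This is (a), and H1 gives (b). Lemma 1 applies. ∎

### 4.3 Energy pumping-and-damping

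**Assumption 2.** $H=H_p(x_p)+H_\ell(x_\ell)$ and $\Phi=H_p-H_p^*$, where $H_p^*$ is a constant and $H_\ell$ has an isolated minimum at $x_\ell^*$. Moreover, $\mathcal R=\operatorname{diag}\{\mathcal R_{pp}(x),\mathcal R_{\ell\ell}(x_\ell)\}$ with $\mathcal R_{\ell\ell}\ge0$, and $\mathcal R_{pp}$ is a diagonal matrix such that
$$\Phi\,\mathcal R_{pp}\ge0,\qquad\quad \mathcal R_{pp}=0\iff\Phi=0. \tag{4}$$

**Proposition 2** (cf. [10, Proposition 2]). Let Assumption 2 and the following conditions hold.

- **H3.** The largest invariant set in $\{\nabla^\top H_\ell\,\mathcal R_{\ell\ell}\nabla H_\ell=0\}$ is $\{x_\ell^*\}$. That is, $x_\ell\equiv x_\ell^*$ along any solution on which this quantity vanishes for all $t\in\mathbb R$.
- **H4.** $\mathcal J_{(1,2)}(x)\ne0$ and $\nabla^\top H_p\,\mathcal J_{p\ell}(x)=0$ for all $x$.

Then the set $\mathcal A$ in (3) is an asymptotically stable periodic orbit of (1).

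**Proof.** Put $j:=\mathcal J_{(1,2)}$. By H4, the closed loop is
$$\dot x_p=(jS-\mathcal R_{pp})\nabla\Phi+\mathcal J_{p\ell}\nabla H_\ell,\qquad \dot x_\ell=(\mathcal J_{\ell\ell}-\mathcal R_{\ell\ell})\nabla H_\ell. \tag{5}$$
Take $V:=\tfrac12\Phi^2+H_\ell-H_\ell(x_\ell^*)$, as in [11]. Choose $\varepsilon$ so that, in $B_\varepsilon(\mathcal A)$, we have $\nabla\Phi\neq0$ everywhere and $V>0$ off $\mathcal A$. From (4), (5) and H4,
$$\dot V=-\nabla^\top\Phi\,(\Phi\mathcal R_{pp})\nabla\Phi-\nabla^\top H_\ell\,\mathcal R_{\ell\ell}\nabla H_\ell\le0. \tag{6}$$
On $\mathcal A$, equation (5) gives $\dot x_p=jS\nabla\Phi\ne0$, which is (a).

For (b), suppose that a set $\Omega$ as in Lemma 1 misses $\mathcal A$. Both terms of (6) vanish on $\Omega$. By H3, the second gives $x_\ell=x_\ell^*$, so $\nabla H_\ell=0$ and $\Phi\neq0$ on $\Omega$. Since $\Phi\mathcal R_{pp}$ is positive semidefinite, the first then gives
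$$\mathcal R_{pp}\nabla\Phi=0,\qquad\text{and hence}\qquad \dot x_p=jS\nabla\Phi\quad\text{on }\Omega.$$
Take a point of $\Omega$ at which $x_1+x_2$ is largest. The solution through it stays in $\Omega$ in both time directions, so at this point
$$0=\dot x_1+\dot x_2=j\,(\nabla_{x_2}\Phi-\nabla_{x_1}\Phi).$$
Thus $\nabla\Phi$ is a nonzero multiple of $\operatorname{col}(1,1)$ there. The diagonal matrix $\mathcal R_{pp}$ annihilates this vector, so $\mathcal R_{pp}=0$. By (4), $\Phi=0$, a contradiction. Lemma 1 applies. ∎

This completes the proof of both results in the setting of Section 3.

### 4.4 The convexity hypothesis

The EPD statement in [10] also assumes that $H_p$ has an isolated minimum at a point $x_p^*$, that $H_p^*>\min H_p$, and the following.

- **H5.** On some closed disc $B:=B_{\varepsilon_*}(x_p^*)$, we have $\nabla^2H_p>0$ and $\max_BH_p>H_p^*$.

The orbit named in its conclusion is $\Gamma\times\{x_\ell^*\}$, where $\Gamma:=\{x_p\in B:\Phi(x_p)=0\}$. The role of H5 there is to show, through [3], that $\Gamma$ is a Jordan curve.

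As printed, H5 does not ensure this. Take $n=2$, $H_p=x_1^2+4x_2^2$, $H_p^*=2$, $\varepsilon_*=1$, $\mathcal J=S$ and $\mathcal R=\Phi I$, with the plant $\dot x=u$. All the hypotheses hold, but $\Gamma$ consists of two disjoint arcs. The stable orbit is the whole ellipse, as Proposition 2 shows.

The next result gives the conclusion of [10] in every case in which $\Gamma$ is a closed curve. It makes no prior assumption on the zero set of $\Phi$.

**Corollary 1.** Let Assumption 2, H3 and H4 hold on $\mathbb R^n$. Let $x_p^*$ be a local minimizer of $H_p$, with $\nabla^2H_p>0$ on $B$. If
$$H_p(x_p^*)<H_p^*\le\min_{\partial B}H_p, \tag{7}$$
then $\Gamma\times\{x_\ell^*\}$ is an asymptotically stable periodic orbit of (1). If (7) fails, $\Gamma$ contains no Jordan curve.

**Proof.** The Hessian remains positive on a slightly larger concentric open disc $D$. Along each ray from $x_p^*$, the derivative of $H_p$ starts at zero and is therefore positive afterwards, within $D$. So each ray contains at most one zero of $\Phi$ in $D$.

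Under (7), each ray contains exactly one, and it lies in $B\setminus\{x_p^*\}$. By the implicit function theorem, its distance from $x_p^*$ is a smooth function of the angle. Thus $\Gamma=\{x_p\in D:\Phi=0\}$ is a Jordan curve on which $\nabla\Phi\ne0$, and Proposition 2 applies.

If the first inequality in (7) fails, $\Gamma$ has at most one point. If only the second fails, some ray misses $\Gamma$. The polar angle then maps $\Gamma$ continuously and injectively into an interval, and a Jordan curve admits no such map. ∎

### 4.5 Discussions

**Remark 1.** The EPD proof in [10] uses four Lyapunov-type functions, where the proof above uses one. The maximum of $x_1+x_2$ replaces the three cases, including the study of motions along which $\mathcal R_{pp}$ has rank one. No instability argument is needed, because $\nabla\Phi\neq0$ near $\mathcal A$. No Hessian enters Propositions 1 and 2, and in Corollary 1 monotonicity along rays replaces [3].

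**Remark 2.** The same argument yields the nonlocal behavior discussed in the proof in [10]. In Proposition 2, let $D=\mathbb R^2$, and suppose that $H_p$ has a global minimizer $x_p^*$ which is its only critical point. Then every bounded solution with $x_p(0)\ne x_p^*$ converges to $\mathcal A$.

Indeed, the first term of (6) is the derivative of $\frac12\Phi^2$, so $|\Phi|$ does not increase and $\Phi$ does not change sign. Hence
$$\Phi(x_p(t))\ge\min\{\Phi(x_p(0)),0\}>\Phi(x_p^*),$$
and $\nabla\Phi\ne0$ on the limit set $\Omega$. This was the only use of closeness to $\mathcal A$ in verifying (b). As before, $V$ is constant and $x_\ell=x_\ell^*$ on $\Omega$, and $\Omega$ meets $\mathcal A$. Therefore $\Phi=0$ on all of $\Omega$.

**Remark 3.** Diagonality can be replaced by the existence of a constant vector $v$ such that $\mathcal R_{pp}v\ne0$ whenever $\Phi\ne0$. One maximizes $v^\top x_p$ on $\Omega$ and finds that $\nabla\Phi$ is parallel to $v$ there. Some condition beyond (4) is needed: the matrix $\mathcal R_{pp}=\Phi\,(S\nabla\Phi)(S\nabla\Phi)^\top$ satisfies (4) near $\mathcal A$, yet it leaves $\Phi$ constant along solutions.

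## 5 Pendulum Example

Removing H5 is useful for the pendulum design of [10, Section 6.1], which builds on [1]. The plant and the feedback are
$$\dot\theta=\omega,\qquad\dot\omega=\sin\theta-u\cos\theta,\qquad u=2\sin\theta+\gamma\,\omega\,\Phi\cos\theta,$$
where $\gamma>0$, $0<\theta_*<\pi/3$ and
$$H_p=\tfrac12\omega^2-(\cos\theta-\tfrac12)^2,\qquad\Phi=H_p+(\cos\theta_*-\tfrac12)^2.$$
The closed loop is (1) with $\mathcal J=S$, $\mathcal R=\operatorname{diag}\{0,\gamma\Phi\cos^2\theta\}$ and no $x_\ell$.

On $D=(-\pi/3,\pi/3)\times\mathbb R$, condition (4) holds. The zero set of $\Phi$ in $D$ is the Jordan curve
$$\omega^2=2\big[(\cos\theta-\tfrac12)^2-(\cos\theta_*-\tfrac12)^2\big],\qquad|\theta|\le\theta_*.$$
It avoids the origin, which is the only critical point of $H_p$ in $D$. By Proposition 2, it is an asymptotically stable periodic orbit for every $\theta_*\in(0,\pi/3)$.

On the other hand, $\partial^2H_p/\partial\theta^2=2\cos2\theta-\cos\theta$ is negative at $\theta=\pi/4$. For the amplitude $\theta_*=\pi/4$ simulated in [10], H5 therefore fails on every disc containing the orbit.

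## 6 Concluding Remarks

The MSEA and EPD stability results of [10] follow from one elementary lemma. In MSEA, the detectability that the lemma requires is a hypothesis. In EPD, it is assumed for the regulated coordinates and follows for the oscillating ones by maximizing a linear function on an invariant set. Under Assumption 2, H3 and H4, any regular Jordan level curve of $H_p$, convex or not, thus gives a locally asymptotically stable periodic orbit.
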